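# Parallel Hybrid Algorithms for a Finite Family of *G*-Nonexpansive Mappings without Domination Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a directed graph on a closed convex subset of a Hilbert space, with a convex edge set containing all loops. The strong convergence theorem of Suantai, Kankam, Cholamjiak and Yajai for a finite family of $G$-nonexpansive mappings assumes an edge from every iterate to every common fixed point. We give a parallel algorithm that converges strongly whenever its starting point is joined to one common fixed point by an undirected path. The limit is a common fixed point under any of four closedness conditions, for instance when the space is finite-dimensional and the common fixed point set is closed. It is then the nearest one whenever the starting point is adjacent to that point. The proof rests on a renorming of each component of $G$ under which the mappings become nonexpansive. For weakly connected graphs, a second algorithm finds the common fixed point nearest to any given point, provided that a common fixed point exists and that the space is finite-dimensional, or is separable with the edge set and the affine hull of the domain closed. Examples show that the earlier algorithm can break down when only its starting point dominates the solutions, and that some closedness condition is indispensable.

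**Keywords:** parallel hybrid method; $G$-nonexpansive mapping; strong convergence; weakly connected graph; renorming

**MSC:** 47H09; 47H10; 47J26; 65K05

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $G$ is a directed graph with vertex set $C$ whose edge set $E=E(G)\subseteq C\times C$ contains the diagonal. A mapping $\Theta:C\to C$ is *$G$-nonexpansive* if
$$(s,t)\in E\ \Longrightarrow\ (\Theta s,\Theta t)\in E\ \text{ and }\ \|\Theta s-\Theta t\|\le\|s-t\|.$$
We write $F(\Theta)$ for its fixed point set, and $F=\bigcap_{i=1}^N F(\Theta_i)$ for a family $\Theta_1,\dots,\Theta_N$.

A sequence $\{s_n\}$ *dominates* $p$ if $(s_n,p)\in E$ for all $n$. Two points $s,t$ are *adjacent* if $(s,t)\in E$ or $(t,s)\in E$. A *path* is a finite sequence $x_0,\dots,x_k$ in which consecutive points are adjacent; its length is $\sum_j\|x_j-x_{j-1}\|$. Two points $x,y$ are *joined* if some path leads from $x$ to $y$, and $\ell(x,y)$ denotes the infimum of the lengths of such paths. The graph is *weakly connected* if any two points are joined.

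In Jachymski's contraction principle on graphs [1], weak connectivity is the basic hypothesis. Convergence theorems for $G$-nonexpansive mappings have needed much more. Tiammee et al. [2] studied Halpern's iteration under domination conditions on the iterates and under Property G, which asks that every weakly convergent sequence have a subsequence dominating its limit. They also proved that $F(\Theta)$ is convex, assuming among other things that $F(\Theta)\times F(\Theta)\subseteq E$. Shrinking projection methods for these mappings were studied by Hammad et al. [3].

In 2022, Suantai et al. [4] combined the hybrid method of Nakajo and Takahashi [5] with the parallel step of Anh and Hieu [6] as follows.

> **Algorithm 1** ([4], Algorithm 6). Take $s_1\in C$, $Q_1=C$ and $\alpha_n^i\in[0,1]$.
>
> (STEP 1) Put $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$ for $i=1,\dots,N$.
>
> (STEP 2) Let $t_n$ be a point among the $t_n^i$ furthest from $s_n$.
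>
> (STEP 3) Put $C_n=\{v\in C:\|t_n-v\|\le\|s_n-v\|\}$ and, for $n\ge2$, $Q_n=\{v\in Q_{n-1}:\langle s_1-s_n,s_n-v\rangle\ge0\}$.
>
> (STEP 4) Put $s_{n+1}=P_{C_n\cap Q_n}(s_1)$, increase $n$ by one and repeat.

Their main theorem ([4], Theorem 1) gives $s_n\to P_F(s_1)$ when $E$ is convex, the $\Theta_i$ are $G$-nonexpansive, and:

- **(S1)** $F$ is nonempty and closed, and $\liminf_n\alpha_n^i(1-\alpha_n^i)>0$ for all $i$;
- **(S2)** $F(\Theta_i)\times F(\Theta_i)\subseteq E$ for all $i$;
- **(S3)** $\{s_n\}$ dominates every $p\in F$;
- **(S4)** every weakly convergent subsequence of $\{s_n\}$ dominates its limit.

If $E$ is a partial order, (S2) forces each $\Theta_i$ to have only one fixed point. Conditions (S3) and (S4) concern the output of the algorithm, so in general they cannot be checked in advance. Further work includes inertial parallel methods [7,8] and a strong convergence theorem without Property G [9]. We know of no earlier theorem in which a path from the starting point to a common fixed point suffices.

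In this paper we prove such a theorem. Theorem 1 deletes (S2) and replaces (S3) by the existence of one path from $s_1$ to $F$. It makes (S4) unnecessary in finite dimensions, and also when $E$ and the affine hull of the component of $s_1$ are closed. It gives an explicit residual bound as well. Theorem 2 recovers the nearest common fixed point with no adjacency assumption, for weakly connected graphs under the separability and closedness conditions stated there. A change of algorithm is needed, as Example 1 shows.

The main new tool is Lemma 1: convexity of $E$ turns $G$-nonexpansiveness into ordinary nonexpansiveness for another norm. A result in a similar spirit, for $q$-hyperconvex quasi-metric spaces, is Proposition 7.1 of [10].

Our algorithm also borrows several ideas. Its subproblem is the optimal averaging of quadratics used for strongly convex minimization by Drusvyatskiy, Fazel and Roy [11], following Bubeck, Lee and Singh [12]. Keeping all earlier information in order to obtain a Cauchy sequence is the idea of the shrinking projection method [13]. Bauschke, Chen and Wang [14] observed that closedness can then replace demiclosedness.

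## 2. Main Results

Let $\Gamma$ be the set of points joined to $s_1$, and let $Y=\operatorname{span}(\Gamma-\Gamma)$. We use the following conditions.

- **(C1)** $E$ is convex, and $\Theta_1,\dots,\Theta_N:C\to C$ are $G$-nonexpansive.
- **(C2)** $\alpha_n^i\in[0,1]$ and $\liminf_n\alpha_n^i>0$ for all $i$.
- **(C3)** $F\cap\Gamma\ne\emptyset$.
- **(C4)** At least one of the following holds:
  - (a) $Y$ is finite-dimensional and $F$ is closed;
  - (b) $E$ and $Y$ are closed;
  - (c) each $\Theta_i$ has a closed graph, for example is continuous;
  - (d) if the sequence $\{s_n\}$ of Algorithm 2 converges strongly to $w$, then $s_n$ is adjacent to $w$ for infinitely many $n$.

Alternative (d) is a weak form of (S4). The other three do not refer to the iterates.

> **Algorithm 2.** Take $s_1\in C$ and put $t_0=s_1$, $\sigma_0=\sigma_1=0$.
>
> (STEP 1) Put $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$ for $i=1,\dots,N$.
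>
> (STEP 2) Let $t_n$ be a point among the $t_n^i$ furthest from $s_n$.
>
> (STEP 3) Put $\varphi_n(v)=\max_{0\le k\le n}\{\sigma_k+\|v-t_k\|^2\}$ for $v\in H$.
>
> (STEP 4) Put $s_{n+1}=\operatorname{argmin}_H\varphi_n$ and $\sigma_{n+1}=\min_H\varphi_n$, increase $n$ by one and repeat.

The function $\varphi_n$ is $\|v-s_1\|^2$ plus the largest of finitely many affine functions, one of which is zero. Thus Step 4 is a hybrid projection step in which the half-space constraints are imposed by a penalty. It uses neither the graph nor a projection onto $C$.

We prepare three lemmas. Assume that $E$ is convex. Since $(c,c)\in E$ for every $c\in C$, we have:

> **(P)** If $x_0,\dots,x_k$ is a path, $c\in C$ and $\varepsilon\in[0,1]$, then the points $(1-\varepsilon)c+\varepsilon x_j$ form a path whose length is $\varepsilon$ times as large.

Taking $c=x_0$ shows that $\Gamma$ is convex. Hence $E_\Gamma=E\cap(\Gamma\times\Gamma)$ is convex, and
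$$K=\{\lambda(u-v):\lambda\ge0,\ (u,v)\in E_\Gamma\}$$
is a convex cone. Summing along paths gives $K-K=Y$. For $\theta\in(0,1)$ and $x\in Y$, define
$$|x|_\theta=\inf\left\{\left(\frac{\|a\|^2}{\theta}+\frac{\|b\|^2}{1-\theta}\right)^{1/2}: x=a-b,\ a,b\in K\right\},\qquad |x|=|x|_{1/2}.$$
Put $c_\theta=\min\{\theta,1-\theta\}^{-1/2}$.

**Lemma 1.** *Let $E$ be convex and $\theta\in(0,1)$.*

*(i) The function $|\cdot|_\theta$ is subadditive and positively homogeneous, $\|x\|\le|x|_\theta$, and $|\cdot|$ is a norm on $Y$.*

*(ii) For $x,y\in\Gamma$, we have $|x-y|_\theta\le c_\theta\,\ell(x,y)$ and $\inf_{0<\theta<1}|x-y|_\theta\le\ell(x,y)$.*

*(iii) If $\bar x=\sum_k\lambda_kx_k$ is a convex combination of points of $Y$, then*
$$|\bar x|_\theta^2\le\sum_k\lambda_k|x_k|_\theta^2-\sum_k\lambda_k\|x_k-\bar x\|^2.$$

*(iv) If $\Theta$ is $G$-nonexpansive and $\Theta(\Gamma)\subseteq\Gamma$, then*
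$$|\Theta x-\Theta y|_\theta\le|x-y|_\theta\qquad\text{for all }x,y\in\Gamma.$$

**Proof.** We use the elementary identity
$$(A+B)^2=\inf_{0<\theta<1}\left(\frac{A^2}{\theta}+\frac{B^2}{1-\theta}\right)\qquad(A,B\ge0).\tag{1}$$

(i) The expression in the infimum defining $|x|_\theta$ is a norm of the pair $(a,b)$, and $K\times K$ is a convex cone. This gives subadditivity and positive homogeneity. The lower bound follows from (1), and $|\cdot|_{1/2}$ is symmetric.

(ii) Take a path of length $L$ from $x$ to $y$ and group its edges by orientation. This gives $x-y=a-b$ with $a,b\in K$ and $\|a\|+\|b\|\le L$. The first bound is immediate, and the second follows from (1).

(iii) Write $x_k=a_k-b_k$ with $a_k,b_k\in K$, and let $\bar a,\bar b\in K$ be the corresponding convex combinations. Then
$$\|\bar a\|^2=\sum_k\lambda_k\|a_k\|^2-\sum_k\lambda_k\|a_k-\bar a\|^2,$$
and the same identity holds for $\bar b$. By (1),
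$$\|x_k-\bar x\|^2\le\frac{\|a_k-\bar a\|^2}{\theta}+\frac{\|b_k-\bar b\|^2}{1-\theta}.$$
Combine these relations and take the infimum over the decompositions.

(iv) Let $x-y=a-b$ with $a,b\in K$. Write $a=\lambda(u-v)$ and $b=\lambda'(u'-v')$, where $(u,v),(u',v')\in E_\Gamma$ and $\lambda,\lambda'>0$; a zero vector is represented by a loop. Put $\mu=\lambda+\lambda'$ and
$$P=\frac{\lambda u+\lambda'v'}{\mu},\qquad Q=\frac{\lambda v+\lambda'v'}{\mu},\qquad R=\frac{\lambda v+\lambda'u'}{\mu}.$$
By convexity, $(P,Q)$ and $(R,Q)$ belong to $E_\Gamma$. Moreover $P-Q=a/\mu$ and $R-Q=b/\mu$, so $R-P=(y-x)/\mu$.

We build a fine zigzag close to the segment $[x,y]$. For an integer $m\ge1$, put $\varepsilon=\mu/(m+\mu)$, so that $(1-\varepsilon)/m=\varepsilon/\mu$. For $0\le j\le m$, put
$$y_j=x+\tfrac jm(y-x),\qquad z_j=(1-\varepsilon)y_j+\varepsilon P,\qquad q_j=(1-\varepsilon)y_j+\varepsilon Q.$$
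The choice of $\varepsilon$ gives $z_{j+1}=(1-\varepsilon)y_j+\varepsilon R$ for $j<m$. Hence $(z_j,q_j)$ and $(z_{j+1},q_j)$ belong to $E_\Gamma$, and
$$z_j-q_j=\frac a{m+\mu},\qquad z_{j+1}-q_j=\frac b{m+\mu}.$$
Since $\Theta$ is $G$-nonexpansive, the vectors
$$a'=\sum_{j<m}(\Theta z_j-\Theta q_j),\qquad b'=\sum_{j<m}(\Theta z_{j+1}-\Theta q_j)$$
belong to $K$ and satisfy $\|a'\|\le\|a\|$ and $\|b'\|\le\|b\|$. Also $\Theta z_0-\Theta z_m=a'-b'$.

It remains to treat the two ends. By (P), $\ell(x,z_0)\le\varepsilon\,\ell(x,P)$ and $\ell(z_m,y)\le\varepsilon\,\ell(P,y)$. As $\Theta$ does not increase $\ell$, parts (i) and (ii) give
$$|\Theta x-\Theta y|_\theta\le\left(\frac{\|a\|^2}{\theta}+\frac{\|b\|^2}{1-\theta}\right)^{1/2}+c_\theta\,\varepsilon\,\big(\ell(x,P)+\ell(P,y)\big).$$
Let $m\to\infty$, and then take the infimum over $a,b$. □

Fix $p\in\Gamma$. Let $A_k$ be the set of initial points $x_0$ of tuples $(x_0,\dots,x_{2k})$ such that
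$$x_{2k}=p,\qquad (x_{2j},x_{2j+1}),\,(x_{2j+2},x_{2j+1})\in E\ \ (0\le j<k),\qquad \|x_j-x_{j-1}\|\le k\ \ (1\le j\le 2k).$$
By inserting loops into paths, we see that the sets $A_k$ increase and that their union is $\Gamma$. If $E$ is closed and convex, these tuples form a bounded closed convex subset of $H^{2k+1}$, so $A_k$ is convex and weakly compact. If $\Theta$ is $G$-nonexpansive and $\Theta p=p$, then $\Theta(A_k)\subseteq A_k$.

**Lemma 2.** *Let $E$ be convex. Suppose that $Y$ is finite-dimensional, or that $E$ and $Y$ are closed. Then there is $\kappa\ge1$ such that $\|x\|\le|x|\le\kappa\|x\|$ on $Y$, and $(Y,|\cdot|)$ is a uniformly convex Banach space.*

**Proof.** Equivalence of the norms is clear in finite dimensions. In the other case we adapt the classical category argument for generating cones.

Since $\Gamma$ is convex, every element of $Y$ has the form $\lambda(u-v)$ with $\lambda\ge0$ and $u,v\in\Gamma$. Hence $Y=\bigcup_k k(A_k-A_k)$. Each set $A_k-A_k$ is convex, symmetric and weakly compact, hence closed. By Baire's theorem, one of them is a neighborhood of $0$ in $(Y,\|\cdot\|)$. On that set, $|\cdot|\le4\sqrt2\,k^2$ by Lemma 1(ii). This proves the equivalence.

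Finally, Lemma 1(iii) gives
$$\Big|\frac{x+y}2\Big|^2\le\frac{|x|^2+|y|^2}2-\frac{|x-y|^2}{4\kappa^2},$$
which implies uniform convexity. □

The next lemma is standard; compare [11], Section 3.

**Lemma 3.** *Let $t_0,\dots,t_n\in H$, let $\sigma_0,\dots,\sigma_n\in\mathbb R$, and put $\varphi(v)=\max_k\{\sigma_k+\|v-t_k\|^2\}$. Then $\varphi$ has a unique minimizer $s$, and there are $\lambda_k\ge0$ with sum $1$ such that*
$$s=\sum_k\lambda_kt_k,\qquad\varphi(s)=\sum_k\lambda_k\big(\sigma_k+\|s-t_k\|^2\big).\tag{2}$$
*Moreover, $\varphi(v)\ge\varphi(s)+\|v-s\|^2$ for all $v\in H$.*

**Proof.** The function $\varphi$ is continuous, convex and coercive, so it has a minimizer $s$. Let $I$ be the set of indices attaining the maximum at $s$, and let $q$ be the projection of $s$ onto $\operatorname{conv}\{t_k:k\in I\}$.

If $q\ne s$, then $\langle t_k-s,q-s\rangle\ge\|q-s\|^2>0$ for all $k\in I$. A short step from $s$ toward $q$ would then decrease $\varphi$. Thus $q=s$, which gives (2). It follows that
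$$\varphi(v)\ge\sum_k\lambda_k\big(\sigma_k+\|v-t_k\|^2\big)=\varphi(s)+\|v-s\|^2,$$
and this also proves uniqueness. □

**Theorem 1.** *Assume (C1)–(C3), and let $\{s_n\}$ be generated by Algorithm 2. Then $\{s_n\}$ converges strongly to a point $w\in C$, and $\|\Theta_is_n-s_n\|\to0$ for all $i$. For every $p\in F\cap\Gamma$,*
$$\|w-s_1\|^2+\|w-p\|^2\le\ell(s_1,p)^2,\qquad\sum_{n=1}^\infty\|t_n-s_n\|^2\le4\,\ell(s_1,p)^2.\tag{3}$$
*If (C4) also holds, then $w\in F$. If, in addition, $s_1$ is adjacent to a point $p^*\in F$ nearest to $s_1$, then $w=p^*$.*

In particular, if $\alpha_n^i\equiv1$, then (3) gives
$$\min_{k\le n}\ \max_{i}\|\Theta_is_k-s_k\|\le\frac{2\,\ell(s_1,p)}{\sqrt n}.$$

**Proof.** The argument consists of five claims.

**Claim 1:** *All $s_n$ and $t_n$ lie in every convex set $D\subseteq C$ that contains $s_1$ and is mapped into itself by each $\Theta_i$.*

This follows by induction. Indeed, $t_n$ is a convex combination of $s_n$ and some $\Theta_is_n$, and by (2), $s_{n+1}$ is a convex combination of $t_0,\dots,t_n$. Taking $D=C$ shows that the algorithm is well defined.

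Each $\Theta_i$ maps paths to paths and fixes a point of $\Gamma$, so $\Theta_i(\Gamma)\subseteq\Gamma$. Thus all iterates lie in $\Gamma$.

**Claim 2:** *For $p\in F\cap\Gamma$, $\theta\in(0,1)$ and $n\ge1$,*
$$\sigma_n+|s_n-p|_\theta^2\le|s_1-p|_\theta^2.\tag{4}$$

This is trivial for $n=1$. Suppose that it holds for the indices $1,\dots,n$. By Lemma 1(i) and (iv), $|t_k-p|_\theta\le|s_k-p|_\theta$ for $1\le k\le n$. Hence
$$\sigma_k+|t_k-p|_\theta^2\le|s_1-p|_\theta^2\qquad(0\le k\le n).$$
Take the weights $\lambda_k$ given by Lemma 3 for $\varphi_n$. By Lemma 1(iii) and (2),
$$\begin{aligned}|s_{n+1}-p|_\theta^2&\le\sum_k\lambda_k|t_k-p|_\theta^2-\sum_k\lambda_k\|t_k-s_{n+1}\|^2\\&\le|s_1-p|_\theta^2-\sum_k\lambda_k\big(\sigma_k+\|t_k-s_{n+1}\|^2\big)=|s_1-p|_\theta^2-\sigma_{n+1}.\end{aligned}$$
This proves (4). Using Lemma 1(i) and (ii) and taking the infimum over $\theta$, we obtain
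$$\sigma_n+\|s_n-p\|^2\le\ell(s_1,p)^2.\tag{5}$$

**Claim 3:** *The sequence $\{s_n\}$ converges, $\|\Theta_is_n-s_n\|\to0$, and (3) holds.*

Put $\varphi_0(v)=\|v-s_1\|^2$. For every $n\ge1$, the point $s_n$ then minimizes $\varphi_{n-1}$, with minimum value $\sigma_n$. For $m\ge n$ we have $\varphi_{m-1}\ge\varphi_{n-1}$, so Lemma 3 gives
$$\sigma_m=\varphi_{m-1}(s_m)\ge\varphi_{n-1}(s_m)\ge\sigma_n+\|s_m-s_n\|^2.\tag{6}$$
Thus $\{\sigma_n\}$ is nondecreasing. By (5) it has a finite limit $\sigma$, and by (6), $\{s_n\}$ is a Cauchy sequence. Let $w\in C$ be its limit.

Taking $n=1$ in (6) gives $\|w-s_1\|^2\le\sigma$, while (5) gives $\sigma+\|w-p\|^2\le\ell(s_1,p)^2$. This proves the first inequality in (3).

The difference $\sigma_{n+1}-\sigma_n$ is at least $\|s_{n+1}-s_n\|^2$ by (6), and at least $\|s_{n+1}-t_n\|^2$ by the definition of $\varphi_n$. Therefore
$$\|t_n-s_n\|^2\le4(\sigma_{n+1}-\sigma_n).$$
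Summation proves the second inequality in (3). Finally,
$$\alpha_n^i\|\Theta_is_n-s_n\|\le\|t_n-s_n\|\to0,$$
so (C2) yields $\|\Theta_is_n-s_n\|\to0$. In particular, $\Theta_is_n\to w$.

**Claim 4:** *Under (C4), $w\in F$.*

Case (c) is immediate. In case (d), we have $\|\Theta_iw-\Theta_is_n\|\le\|w-s_n\|$ for infinitely many $n$, so $\Theta_iw=w$.

In cases (a) and (b), fix $p\in F\cap\Gamma$. By Lemmas 1(iv) and 2, each $\Theta_i$ is $\kappa$-Lipschitz on $\Gamma$ for the Hilbert norm.

In case (b), choose $k$ with $s_1\in A_k$. The set $A_k$ is closed, convex and invariant under each $\Theta_i$. By Claim 1, $w\in A_k\subseteq\Gamma$. Continuity on $\Gamma$ now gives $\Theta_iw=w$.

In case (a), the restriction of $\Theta_i$ to $\Gamma$ extends to a $|\cdot|$-nonexpansive self-mapping $\bar\Theta_i$ of $\overline\Gamma$. This extension fixes $w$ and $p$. Since $|\cdot|$ is strictly convex, it also fixes
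$$w_\tau=(1-\tau)w+\tau p\qquad(0<\tau<1).$$
We show that $w_\tau\in\Gamma$. Choose $u$ in the relative interior of $\Gamma$. Since $w\in\overline\Gamma$, the point $(1-\tau)w+\tau u$ lies in $\Gamma$. By (P) with $c=w$, this point is joined to $w_\tau$. Hence $w_\tau\in\Gamma$, and $\Theta_iw_\tau=\bar\Theta_iw_\tau=w_\tau$. Letting $\tau\to0$ and using the closedness of $F$, we get $w\in F$.

**Claim 5:** *If $w\in F$ and $s_1$ is adjacent to a nearest point $p^*\in F$, then $w=p^*$.*

Here $\ell(s_1,p^*)=\|s_1-p^*\|\le\|s_1-w\|$. The first inequality in (3) therefore forces $w=p^*$. □

The first corollary gives a direct comparison with [4].

**Corollary 1.** *Let $H$ be finite-dimensional, assume (C1) and (C2), and let $F$ be nonempty and closed. If $(s_1,p)\in E$ for every $p\in F$, then the sequence of Algorithm 2 dominates every $p\in F$ and converges to $P_F(s_1)$.*

**Proof.** For the domination, apply Claim 1 to $D=\{x:(x,p)\in E\}$. Convergence follows from Theorem 1 with (C4)(a). □

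Thus, in finite dimensions, the conclusion of [4] is obtained without (S2) and (S4), and with (S3) assumed only for $n=1$. For connected graphs, the starting point can be arbitrary.

**Corollary 2.** *Assume (C1) and (C2), and let $G$ be weakly connected. Suppose that $H$ is finite-dimensional, or that $E$ and $\operatorname{span}(C-C)$ are closed. Start Algorithm 2 at any $s_1\in C$. If $F\ne\emptyset$, then $\{s_n\}$ converges strongly to a point of $F$. If $F=\emptyset$, then $\sigma_n\to\infty$.*

**Proof.** Here $\Gamma=C$, so each $\Theta_i$ is Lipschitz on $C$ by Lemmas 1 and 2. If $F\neq\emptyset$, apply Theorem 1 with (C4)(c).

If the nondecreasing sequence $\{\sigma_n\}$ is bounded, the argument of Claim 3 gives $s_n\to w$ and $\Theta_is_n\to w$ without any use of $F$. By continuity, $w\in F$. This proves the second assertion. □

For example, let $K_0\subseteq H$ be a closed convex cone with $K_0-K_0=H$. Corollary 2 applies to every finite family of self-mappings of $H$ that preserve the order defined by $K_0$ and are nonexpansive on comparable pairs. The starting point need not be comparable with any fixed point.

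We next remove the adjacency assumption from the identification of the limit. Put
$$r(x)=\max_i\|\Theta_ix-x\|.$$

> **Algorithm 3.** Take $u\in C$ and a dense sequence $\{y_j\}$ in $C$. Let $s_1^j,s_2^j,\dots$ denote the iterates of Algorithm 2 started at $y_j$, with $\alpha_n^i\equiv1$.
>
> (STEP 1) Compute $Z_n=\{s_k^j:1\le j,k\le n\}$.
>
> (STEP 2) Let $x_n$ minimize $\|z-u\|+\sqrt n\,r(z)$ over $z\in Z_n$.
>
> (STEP 3) Increase $n$ by one and repeat.

**Theorem 2.** *Let $H$ be separable, assume (C1), and suppose that $G$ is weakly connected and $F\ne\emptyset$. Suppose also that $H$ is finite-dimensional, or that $E$ and $\operatorname{span}(C-C)$ are closed. Then $F$ is closed and convex. For every $u\in C$, the sequence $\{x_n\}$ of Algorithm 3 converges strongly to $P_F(u)$, and $r(x_n)=o(n^{-1/2})$.*

**Proof.** By Lemmas 1 and 2, after a translation the $\Theta_i$ are nonexpansive self-mappings of a closed convex subset of the uniformly convex Banach space $(Y,|\cdot|)$. Hence $F$ is closed and convex.

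We use Browder's demiclosedness principle [15]: if $T$ is nonexpansive on a closed convex subset of a uniformly convex Banach space, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$. The two norms on $Y$ are equivalent, so the principle applies to each $\Theta_i$ with the Hilbert weak topology.

Put $p=P_F(u)$ and $d=\|p-u\|$, and fix $j$. By (4) with $\theta=1/2$,
$$\|s_k^j-p\|\le\kappa\|y_j-p\|\qquad\text{for all }k.$$
By (3), $\sum_kr(s_k^j)^2<\infty$. Considering the terms with $n/2<k\le n$ shows that $\sqrt n\min_{k\le n}r(s_k^j)\to0$. The choice of $x_n$ therefore gives
$$\limsup_n\big(\|x_n-u\|+\sqrt n\,r(x_n)\big)\le d+\kappa\|y_j-p\|.$$
Since $\{y_j\}$ is dense,
$$\limsup_n\big(\|x_n-u\|+\sqrt n\,r(x_n)\big)\le d.\tag{7}$$

Thus $\{x_n\}$ is bounded and $r(x_n)\to0$. Every weak cluster point belongs to $F$ and lies within distance $d$ of $u$, so it equals $p$. Hence $x_n\rightharpoonup p$. By (7) and weak lower semicontinuity of the norm, $\|x_n-u\|\to d$. It follows that $x_n\to p$ strongly, and (7) then yields $\sqrt n\,r(x_n)\to0$. □

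## 3. Examples

In this section $N=1$. We first show that Corollary 1 is false for Algorithm 1.

**Example 1.** Let $C=H=\mathbb R^2$ and
$$K_0=\{(\xi,\zeta):0\le150\,\zeta\le\xi\},\qquad E=\{(u,v):u-v\in K_0\}.$$
Put $\chi(x)=\max\{x/2,\,x-1\}$. Let $\psi$ be the piecewise linear function through $(-3,-10)$, $(0,0)$, $(3,8)$ and $(4,81)$, extended by constants outside $[-3,4]$. Define
$$\Theta(x,y)=(\chi(x)-\psi(y),\,0).$$

Along an increment $(\xi,\zeta)\in K_0$, the function $\chi$ increases by an amount in $[\xi/2,\xi]$. The function $\psi$ increases by an amount in $[0,73\zeta]\subseteq[0,\xi/2]$. Hence $\Theta$ is $G$-nonexpansive. Its only fixed point is $0$.

Take $s_1=(600,4)$ and $\alpha_n\equiv1/2$. Then $(s_1,0)\in E$, and (S1) and (S2) hold. Put $g_n=s_n-\Theta s_n$. In Algorithm 1,
$$C_n=\{v:\langle s_n-v,g_n\rangle\ge\|g_n\|^2/4\}.$$
The iterates are as follows.

| $n$ | $s_n$ | $g_n$ |
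|---|---|---|
| 1 | $(600,\ 4)$ | $(82,\ 4)$ |
| 2 | $(579.5,\ 3)$ | $(9,\ 3)$ |
| 3 | $(579,\ -3)$ | $(-9,\ -3)$ |

Indeed, $s_2=s_1-g_1/4$. The projection of $s_1$ onto $C_2$ is $s_1-\frac73g_2=(579,-3)$. This point belongs to $Q_2$, because its difference from $s_2$ satisfies $\langle g_1,s_2-(579,-3)\rangle=65\ge0$. So it is $s_3$.

Every $v\in Q_3$ satisfies $\langle s_3-v,g_2\rangle\ge0$. Since $g_3=-g_2$, every $v\in C_3$ satisfies $\langle s_3-v,g_2\rangle\le-45/2$. Thus $C_3\cap Q_3=\emptyset$, and Algorithm 1 breaks down.

By Corollary 2, Algorithm 2 converges to $0$ from every starting point. Note also that $\|\Theta s_3\|=588>\|s_3\|$, so results on quasi-nonexpansive mappings do not cover $\Theta$.

Some link between $s_1$ and $F$, such as (C3), is clearly needed: if $E$ is the diagonal, every mapping is $G$-nonexpansive. We now show that (C4) cannot simply be omitted either, even with a different algorithm.

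A *value-based method* is a deterministic rule that evaluates $\Theta$ at points $v_1,v_2,\dots$, each chosen from the earlier values, and produces outputs that each depend on finitely many of these values. Algorithms 1–3 are of this kind.

**Proposition 1.** *Let $H$ be infinite-dimensional, $C=H$ and $s_1=0$. For every value-based method, there are a closed convex partial order $E$ and a $G$-nonexpansive mapping $\Theta$ with a unique fixed point $p$ such that $(s_1,p)\in E$, but the outputs do not converge weakly to $p$.*

**Proof.** Choose orthonormal vectors $e_0,e_1$. When the method asks for a value at $v_n$, choose a unit vector $e_{n+1}$ orthogonal to $e_0,\dots,e_n,v_1,\dots,v_n$, and answer
$$\tfrac12e_1+\tfrac12\sum_{j=1}^n\langle v_n,e_j\rangle e_{j+1}.$$
This constructs an orthonormal sequence with $\langle v_n,e_j\rangle=0$ whenever $j>n$.

Define $f(x)=\lim_j2^j\langle x,e_j\rangle$ on the subspace where this limit exists, and extend $f$ to a linear functional on $H$, not required to be continuous. Put
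$$\Theta^\pm x=\tfrac12e_1+\tfrac12\sum_{j\ge1}\langle x,e_j\rangle e_{j+1}\pm f(x)e_0.$$
Since $f(v_n)=0$, both mappings give exactly the answers above. Comparing coordinates shows that the unique fixed point of $\Theta^\pm$ is
$$p^\pm=\pm e_0+\sum_{j\ge1}2^{-j}e_j.$$

Consider the closed convex pointed cones
$$K^\pm=\Big\{\pm\tau e_0+\sum_{j\ge1}2^{-j}m_je_j:\ 0\le m_1\le m_2\le\dots\le\tau\Big\},$$
and let $E^\pm=\{(x,y):y-x\in K^\pm\}$. On $K^\pm$, the linear part of $\Theta^\pm$ acts by
$$(\tau;m_1,m_2,\dots)\longmapsto(\lim_jm_j;\,0,m_1,m_2,\dots).$$
It therefore preserves $K^\pm$ and does not increase the norm there. Hence $\Theta^\pm$ is $G$-nonexpansive for $E^\pm$. Also $(0,p^\pm)\in E^\pm$.

The method has the same outputs for both problems. Since $p^+\ne p^-$, it fails on at least one of them. □

The last example explains the dense sequence in Algorithm 3.

**Example 2.** Let $C=H$ and $\|u\|=1$. Suppose that a value-based method converges to $P_F(u)$ whenever $E$ is closed and convex, $G$ is weakly connected, and $\Theta$ is $G$-nonexpansive with a fixed point. Run it on $\Theta=0$, so that its outputs tend to $0$. We claim that $u$ and the evaluation points span a dense subspace.

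Otherwise, choose a unit vector $e$ orthogonal to all of them, and put
$$\Theta'x=\langle x,e\rangle(u+e),\qquad K_0=\{x:0\le\langle x,e\rangle\le\langle x,u\rangle\}.$$
The closed convex cone $K_0$ has an interior point, so its graph is weakly connected. For $x\in K_0$, we have $\Theta'x\in K_0$ and $\|\Theta'x\|^2=2\langle x,e\rangle^2\le\|x\|^2$. Thus $\Theta'$ is $G$-nonexpansive.

The mapping $\Theta'$ vanishes at every evaluation point, so the outputs still tend to $0$. However, its fixed point nearest to $u$ is $(u+e)/2$, a contradiction. In particular, no value-based method extends Theorem 2 to nonseparable spaces.

## 4. Conclusions

When the edge set is convex, a $G$-nonexpansive mapping that preserves a component of $G$ is nonexpansive there for an explicit norm. This allows the domination hypothesis of [4] to be replaced by one path from the starting point to a common fixed point. Algorithm 2 then converges strongly with square-summable residuals, and under (C4) its limit is a common fixed point. For weakly connected graphs satisfying the assumptions of Theorem 2, the nearest common fixed point can be found with no adjacency condition.

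These results concern new algorithms, since Algorithm 1 can fail under the weaker hypotheses. The methods store all previous trial points, and we make no claim about their numerical performance. It remains to be determined whether Theorem 1 can be obtained with bounded memory.
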